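\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\Cb}{\overline{\mathcal{C}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Shock waves and uniqueness in the zero-field
Sherrington-Kirkpatrick model at fixed Parisi weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mechanical reading of the Sherrington-Kirkpatrick model, $K$ steps of
replica symmetry breaking (RSB) with prescribed weights give a Burgers equation
in the chamber $0<x_1<\dots<x_{K+1}$. Barra, Del Ferraro and Tantari identified
the phase transition with a shock of the equation with $K=0$. We ask where the
shocks are when $K\geq1$.

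For Ising spins without deterministic external field, and for every $K$, every
fixed choice of the weights and every temperature, we prove that characteristics
never cross inside the chamber. Shocks occur only on its walls, and at a point
lying on a single wall there is one exactly when a de Almeida-Thouless
inequality fails.

In the same setting, the $K$-RSB functional has a single local minimum in the
overlaps, its self-consistency equations have at most one solution with
positive and distinct overlaps, and their iteration converges to the minimum
from every starting point in the chamber. The main step extends the zero-field
Lata\l a-Guerra inequality to every level of RSB. The weights are not optimized.
\end{abstract}

\section{Introduction}

Parisi reached his solution of the Sherrington-Kirkpatrick (SK) model through a
sequence of approximations, with $K=1,2,\dots$ steps of replica symmetry
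breaking \cite{Parisi}. Almost fifty years later the limit of this sequence is
well understood. It gives the free energy \cite{G03,T06}, its order parameter is
unique \cite{AC2}, and in zero field the latter is supported on an interval
\cite{Lop}. Less is known about the individual terms, although these are what
one usually computes: the weights are fixed, the equations for the overlaps are
iterated, and the outcome is taken to be the $K$-RSB solution for those weights.

Guerra \cite{G01} read the replica symmetric approximation as a Hamilton-Jacobi
flow, and Barra, Di Biasio and Guerra \cite{BDG} added one space dimension for
each step of RSB (see \cite{M1} for the infinite-dimensional equation). Barra,
Del Ferraro and Tantari \cite{BDT} then regarded the overlaps as a Burgers
velocity and the transition at $\beta=1$ as the birth of a shock. They locate
this shock in one dimension. In two dimensions they recover the $1$-RSB
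equations by differentiating at the point where a minimum is attained, which
they call the inverse Lagrangian function.

This leaves a natural question: \emph{where are the shocks of the broken replica
Burgers equation?} A shock in the interior of the domain would be a first order
transition between two solutions with the same number of steps and the same
weights. We show that, without deterministic external field, this never happens,
for any number of steps, any fixed weights and any temperature. Shocks lie on
the walls, where either the spin flip symmetry or a further replica symmetry
breaks. The precise statements are Theorems \ref{th:LG} and \ref{th:main} and
Corollary \ref{cor:walls}.

For $K=0$ the absence of interior shocks is the Lata\l a-Guerra lemma
\cite{G01}, \cite[Proposition A.14.1]{T11}, recently phrased in terms of
caustics in \cite{ABLLP}. For one step of RSB, the uniqueness of trajectories
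was raised in \cite{BDG} and examined there by an expansion near the origin. We
know of no global result for fixed weights and $K\ge1$. The convexity theorem of
Auffinger and Chen \cite{AC2} does not provide one, since measures with
prescribed weights do not form a convex set. Chen, Issa and Mourrat \cite{CIM}
and Ho \cite{Ho} proved that the initial action is concave. This says that the
flow is compressive, whereas we need to limit the compression.

Two earlier ideas are essential to the proof. One is the martingale form of the
control representation of the Parisi equation \cite{AC2,M2}. The other is the
set of shape inequalities, together with the covariance identity, by which
Lopatto \cite{Lop} showed that the mean squared susceptibility has no local
maximum between two atoms. We make this property quantitative and combine it
with a bound on the Hessian of the action, obtained by changing the clock of the
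optimal martingale.

Section 2 illustrates the strategy in the replica symmetric case. Section 3
introduces the general equation and bounds the Hessian. Section 4 contains the
estimates between two consecutive steps of RSB. Section 5 assembles them and
derives the results, and Section 6 discusses what remains open.

\section{A first test: The replica symmetric flow}

Let $W$ be a standard Brownian motion. Without symmetry breaking, the initial
action and the initial overlap are
\[
S_0(y)=2\ln2+2\,\E\ln\cosh W_y-y,\qquad q(y)=-\frac{dS_0}{dy}=\E\tanh^2W_y .
\]
At time $t=\beta^2$ the particle issued from $y>0$ is at $x=y-tq(y)$. It reaches
the wall $x=0$ at time $1/\gamma$, where $\gamma=q(y)/y$, and it would collide
with its neighbours at time $(dq/dy)^{-1}$. The Lata\l a-Guerra inequality
\begin{equation}\label{LG0}
\frac{dq}{dy}<\gamma
\end{equation}
says that the wall comes first. The velocity therefore stays smooth for $x>0$,
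and the shock of \cite{BDT} consists of the particles that hit the wall after
$t=1$.

The proof of (\ref{LG0}) that we shall generalize compares both sides with
$g=\E\cosh^{-4}W_y$, the quantity in the de Almeida-Thouless (AT) condition
$tg\le1$ \cite{AT}. For suitable numbers $R>0$ and $p\le3$, the estimates
(\ref{hess}) and (\ref{right}) below reduce to
\[
\Big(\frac{dq}{dy}\Big)^{-1}\ge\frac1g+2R,\qquad
\frac1\gamma\le\frac1g+\frac12R\,p_+ ,
\]
where $p_+=\max(p,0)$, and (\ref{LG0}) follows. With several steps, each
interval between two atoms has its own $R$, and the main difficulty is to share
it between the two endpoints.

\section{The broken replica Burgers equation and the Hessian of the action}

Fix $n=K+1\ge1$ and $0\le m_0<m_1<\dots<m_n=1$. The weights are
$w_a=m_a-m_{a-1}$, and $\|v\|^2=\sum_{a=1}^nw_av_a^2$. The SK model has $m_0=0$;
we allow $m_0>0$ because this case arises when an atom sits at the origin. For
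$x\in\mathbb R^n$ put $x_0=0$ and $\Delta_ax=x_a-x_{a-1}$. The chamber is
\[
\Ch=\{x:\ \Delta_ax>0,\ a=1,\dots,n\},
\]
and its walls are the subsets of $\Cb$ on which one of the gaps $\Delta_ax$
vanishes.

For $y\in\Cb$ let $m(s)=m_0+\sum_aw_a\mathbf 1_{\{s\ge y_a\}}$, and let $\Phi$
solve the Parisi equation
\begin{equation}\label{parisi}
\dot\Phi+\tfrac12\big(\Phi''+m\,\Phi'^2\big)=0,\qquad
\Phi(s,h)=\ln\cosh h-\tfrac s2\quad(s\ge y_n).
\end{equation}
Dots and primes denote derivatives in $s$ and $h$. Set $B=\Phi'$, $C=\Phi''$ and
\[
dX_s=mB(s,X_s)\,ds+dW_s,\quad X_0=0,\qquad M_s=B(s,X_s).
\]
Then $M$ is a martingale, with $dM=C\,dW$. Evaluating $C$ at $(s,X_s)$, we define
\[
\chi(s)=\E C,\qquad g(s)=\E C^2,\qquad k(s)=\E C^3 .
\]
The initial action and the initial overlaps are
\[
S_0(y)=2\ln2+2\Phi(0,0),\qquad q_a(y)=\E M_{y_a}^2=\int_0^{y_a}g(s)\,ds .
\]

We use the following standard properties of the Cole-Hopf recursion that solves
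(\ref{parisi}); see \cite{AC1}, \cite[Section 2]{Lop} and
\cite[Proposition 2.5]{CIM}. The function $\Phi$ is even in $h$, its
$h$-derivatives of positive order are bounded and continuous, and
$0<C\le1-B^2$. The function $g$ is jointly continuous in $(y,s)$. The action is
smooth in $\Ch$ and $C^1$ on $\Cb$, with
\begin{equation}\label{grad}
\partial_{y_a}S_0=-w_aq_a .
\end{equation}
We write $g_a=g(y_a)$, and $\gamma_a(y)$ for the mean of $g$ on $[y_{a-1},y_a]$,
equal to $g_a$ if this interval is a point. Thus $\gamma_a$ is continuous and
positive on $\Cb$, and $\Delta_aq=\gamma_a\Delta_ay$.

For $t>0$ and $x\in\Cb$ the action is
\begin{equation}\label{HL}
S(t,x)=\min_{y\in\Cb}\cF_{t,x}(y),\qquad
\cF_{t,x}(y)=S_0(y)+\frac{\|y-x\|^2}{2t}.
\end{equation}
The minimum exists because $S_0$ is Lipschitz. For $n=2$ and $m_0=0$ this is the
formula of \cite[Section 4]{BDT}. For $m_0=0$ and any $n$, the $K$-RSB trial
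pressure of the SK model with overlaps $\bar q_1\le\dots\le\bar q_n$ is
$\frac12\cF_{\beta^2,0}(\beta^2\bar q)+\beta^2/4$. The self-consistency
equations say that the characteristic issued from $y\in\Cb$ passes through
$(t,x)$:
\begin{equation}\label{sc}
x=y-tq(y),\qquad\text{that is,}\qquad
\Delta_ax=\big(1-t\gamma_a(y)\big)\Delta_ay\quad(a=1,\dots,n).
\end{equation}

From here until Theorem \ref{th:LG} we fix $y\in\Ch$. We set $L=y_{n+1}=y_n+1$
and $I_a=[y_{a-1},y_a]$ for $a\le n+1$. For an interval $J$ we put
\[
R(J)=\int_J\frac{ds}{\chi(s)},\qquad R_a=R(I_a).
\]

\paragraph{Changing the clock.}
We show that, for all $v,e\in\mathbb R^n$,
\begin{equation}\label{hess}
-\nabla^2S_0(y)[v,v]\le\sum_{a=1}^nw_ag_a(v_a-e_a)^2
+\sum_{a=1}^n\frac{(\Delta_ae)^2}{2R_a}.
\end{equation}
Let $\epsilon$ be the continuous function with $\epsilon(0)=0$,
$\dot\epsilon=\Delta_ae/(R_a\chi)$ on $I_a$ for $a\le n$, and $\dot\epsilon=0$
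on $I_{n+1}$. Then $\epsilon(y_a)=e_a$. For small $|\delta|$ the map
$\tau(s)=s+\delta\epsilon(s)$ is increasing. In the time-changed filtration,
\[
\tilde W_{\tau(s)}=\int_0^s\sqrt{\dot\tau}\,dW,\qquad \tilde M_{\tau(s)}=M_s
\]
are a Brownian motion and a martingale. Let $\tilde m,\tilde\Phi$ correspond to
$y+\delta v$, and put $\tilde L=\tau(L)$ and
$\tilde X=\tilde W+\int\tilde m\tilde M$. The drift of $\tilde\Phi$ along
$\tilde X$ is
$\tilde m(\tilde M\tilde\Phi'-\frac12\tilde\Phi'^2)\le\frac12\tilde m\tilde M^2$,
so that
\[
\tilde\Phi(0,0)\ge\E\ln\cosh\tilde X_{\tilde L}-\frac{\tilde L}2
-\frac12\int_0^{\tilde L}\tilde m\,\E\tilde M^2 .
\]
If $\mathcal I$ is the Legendre transform of $\ln\cosh$, then
$\ln\cosh\tilde X_{\tilde L}\ge M_L\tilde X_{\tilde L}-\mathcal I(M_L)$. The
martingale property now gives
\begin{equation}\label{trial}
2\tilde\Phi(0,0)\ge2\int_0^L\chi\sqrt{1+\delta\dot\epsilon}\,ds
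+\int_0^{\tilde L}\tilde m\,\E\tilde M^2-\tilde L-2\,\E\,\mathcal I(M_L).
\end{equation}
Equality holds at $\delta=0$, where $\tilde X=X$ and $M_L=\tanh X_L$. The second
integral equals
\[
\int_0^Lm\,\E M^2\,(1+\delta\dot\epsilon)\,ds
-\sum_aw_a\int_{y_a+\delta e_a}^{y_a+\delta v_a}\E\tilde M^2 ,
\]
and the $a$-th integral in the sum is
$\delta q_a(v_a-e_a)+\frac12\delta^2g_a(v_a-e_a)^2+o(\delta^2)$. Hence the right
side of (\ref{trial}) is an affine function of $\delta$ minus
\[
\frac{\delta^2}2\Big(\frac12\int_0^L\chi\dot\epsilon^2\,ds
+\sum_aw_ag_a(v_a-e_a)^2\Big)+o(\delta^2).
\]
We add the inequalities for $\delta$ and $-\delta$, subtract twice the equality
at $0$, and divide by $\delta^2$. Since
$\int\chi\dot\epsilon^2=\sum_a(\Delta_ae)^2/R_a$, the limit $\delta\to0$ is
(\ref{hess}).

\section{Between two steps of symmetry breaking: Bounds on the susceptibility}

To use (\ref{hess}) we must know by how much $g_a$ can exceed the neighbouring
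means $\gamma_a$ and $\gamma_{a+1}$. We work on one interval $I_a$, where
$m=m_{a-1}$. Quantities involving $m$ take their one-sided values at the
endpoints.

\paragraph{Shape inequalities.}
Introduce
\[
c=mC,\qquad z=-\frac{C'}{2C},\qquad j=z'-c,\qquad
\zeta=zj-j',\qquad\eta=2zj+j',
\]
and write the density of $X_s$, for $s>0$, as $\rho=e^{m\Phi-V}$. For $s$ inside
$I_a$ and $h\ge0$ we claim that
\begin{equation}\label{shape}
z'>0,\quad 0\le j\le\frac1{2(y_a-s)},\quad\zeta\ge0,\quad\eta\ge0,\quad
V''\ge0,\quad V'''\le0 .
\end{equation}
For $m>0$ the signs of $j,\zeta,V'',V'''$ are in
\cite[Propositions 3.1 and 4.1]{Lop}, and to our knowledge that of $\eta$ was
used in an earlier version of the same work. The argument for $V'''$ goes back
to \cite{EN}. We give the proof, which also covers $m=0$.

Let $\cD=\partial_s+\frac12\partial_h^2+mB\partial_h$. We have $\cD C=-cC$, and
$\cD C^{(i)}$ is a combination of $C,\dots,C^{(i)}$ with bounded coefficients.
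The drift is bounded and the final datum is $\cosh^{-2}h$. The Feynman-Kac
formula thus bounds $C$ from below, and inductively each $|C^{(i)}|$ from above,
by positive multiples of $e^{-2|h|}$. So $z$, $j$ and their $h$-derivatives are
bounded, and the maximum principle applies to them.

Using $(\cD f)'=\cD f'+cf'$ and $c'=-2zc$, we find
\begin{equation}\label{Dz}
\cD c=-c^2,\qquad\cD z=2zj ,
\end{equation}
and then, with $\tilde\cD=\cD-2z\partial_h$,
\begin{align*}
\tilde\cD j&=(c+2j)j,\\
\tilde\cD\zeta&=(c+5j)\zeta-3zj^2,\\
\tilde\cD\eta&=(4c+8j)\eta-12zj(c+j).
\end{align*}
On $I_{n+1}$ we have $z=\tanh h$ and $j=\zeta=\eta=0$. When $y_a$ is crossed
backwards, $j$ increases by $w_aC$, $\zeta$ increases by $3w_azC$, and $\eta$ is
unchanged. The first equation therefore gives $j>0$ for $s<y_n$. Hence $z'>0$,
and $z\ge0$ for $h\ge0$. The odd functions $\zeta,\eta$ vanish at $h=0$, so the
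backward maximum principle on the half-line gives their signs. Along the
diffusion generated by $\tilde\cD$ and started at $(s,h)$, the mean $f$ of $j$
satisfies $\dot f\ge2f^2$ and stays finite until $y_a$. This is the upper bound
on $j$.

On each interval $X$ is the Doob transform of $W$ by $e^{m\Phi}$. Up to a factor
depending only on $s$, this gives
\[
e^{-V(s,h)}\propto e^{-h^2/2s}\,
\E\Big[\exp\Big(-\sum_{b:\,y_b\le s}w_b\Phi(y_b,W_{y_b})\Big)\,\Big|\,W_s=h\Big].
\]
The Brownian bridge is affine in $h$, so $V-h^2/2s$ has bounded $h$-derivatives
of every positive order. In particular $\rho$ has Gaussian tails, which
justifies the integrations by parts below. On $I_1$ we have $V''=1/s$. At $y_a$
the function $V$ increases by $w_a\Phi$, where $\Phi''>0$ and $\Phi'''=-2zC\le0$
for $h\ge0$. Between atoms $e^{-V}$ solves the heat equation, so the operator
$\partial_s-\frac12\partial_h^2+V'\partial_h$ sends $V''$ to $-(V'')^2$ and
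$V'''$ to $-3V''V'''$. The forward maximum principle, on the half-line for the
odd function $V'''$, completes the proof of (\ref{shape}).

We shall also use the odd function
\[
U=z-mB+V',\qquad U'=j+V''\ge0 .
\]

\paragraph{A reverse Cauchy-Schwarz inequality.}
We prove that
\begin{equation}\label{rcs}
g^2\le\chi k\le\tfrac32g^2 .
\end{equation}
The first inequality is Cauchy-Schwarz. For the second, fix $s>0$ and give
$h>0$ the probability density proportional to $C\rho$. The variable
$r=C(s,h)/C(s,0)\in(0,1)$ decreases with $h$, and its density is proportional to
\[
\frac\rho z=\frac1{\sqrt{r(1-r)}}\cdot\rho\sqrt r\cdot\sqrt{\frac{1-r}{z^2}} .
\]
The second factor is nonincreasing in $h$, since its logarithmic derivative is
$-U$. So is the third. Indeed $d(z^2)/d(1-r)=C(s,0)(m+j/C)$ and
$(j/C)'=\eta/C\ge0$, so $z^2$ is a convex function of $1-r$ vanishing at zero.
The law of $r$ thus has a nondecreasing density with respect to the arcsine law.

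The polynomial $\frac32r-\frac38-r^2$ has arcsine mean zero and changes sign
once on $[0,1]$, from negative to positive. Its mean under the law of $r$ is
therefore nonnegative. With bars denoting these means,
\[
\overline{r^2}\le\tfrac32\,\overline r-\tfrac38\le\tfrac32\,\overline r^{\,2}.
\]
As $\overline{r^2}/\overline r^{\,2}=\chi k/g^2$, this proves (\ref{rcs}).

\paragraph{Differential inequalities.}
Let $\av\cdot$ be the average over $h$ with density $C^2\rho/g$, and let
$[\cdot,\cdot]$ be the corresponding covariance. Put
\[
F=4z^2-2c,\qquad\ell=\dot g/g,\qquad\nu=\av c,\qquad\iota=\av j .
\]
Since $\cD C=-mC^2$ and $\cD(C^2)=FC^2$, It\^o's formula gives
\begin{equation}\label{ito}
\dot\chi=-mg,\qquad\ell=\av F,\qquad\dot\ell=[F,F]+\av{\cD F-4zF'}.
\end{equation}
We are going to show that
\begin{align}
\iota&\ge\tfrac34\ell+\tfrac12\nu,\label{d0}\\
\dot\ell&\ge\iota\ell,\label{d1}\\
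\dot\ell&\ge\ell^2+\tfrac32\nu\ell\qquad\text{wherever }\ell\ge0.\label{d2}
\end{align}
Inequality (\ref{d1}) and the identity for $\Theta$ below are Lopatto's
\cite[(1.15)]{Lop}. Inequality (\ref{d2}) is the refinement that we need.

Consider the even functions
\[
A=z^2+c,\quad D=-c,\quad Z=\tfrac12A-j,\quad T=zU-\tfrac12A,\quad Y=U^2-V''.
\]
Their derivatives are $2zj$, $2zc$, $\zeta$, $z'U+zV''$ and $2UU'-V'''$. By
(\ref{shape}) all five are nondecreasing in $|h|$, so \emph{all their
covariances are nonnegative}. Note that $F=4A+6D$.

Integration by parts reads $\av{f'}=\av{(3z+U)f}$. For $f=z$ it gives
$\nu+\iota\ge3\av{z^2}=\frac34(\ell+2\nu)$, which is (\ref{d0}). For
$f=z(Z-\av Z)$, since $3z^2+zU-z'=3A+4D+T+Z$, it gives
\begin{equation}\label{zz}
\av{z\zeta}\ge3[A,Z]+4[D,Z]+[Z,Z].
\end{equation}
Applying it first to $f=GU$ and then to $f=G'-3zG$, we get
\[
\av{G(U^2-U')}=\av{G''-6zG'+(9z^2-3z')G}.
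\]
Now $Y=U^2-U'+j$ and $9z^2-3z'+j=2F+2Z$. After centering $G$ we obtain
\begin{equation}\label{GY}
\tfrac12[G,Y]=\av{\tfrac12G''-3zG'}+[G,F+Z].
\end{equation}

We first take $G=F$. From $F'=z(12c+8j)$ and (\ref{Dz}),
\begin{align*}
\cD F-4zF'&=6c^2+8cj+4j^2-48z^2c-16z^2j,\\
\tfrac12F''-3zF'&=6c^2+10cj+4j^2-48z^2c-20z^2j-4z\zeta .
\end{align*}
The difference is $jF+4z\zeta$. Using $j=\frac12A-Z$, we deduce from
(\ref{ito}) and (\ref{GY}) that
\[
\Theta:=\dot\ell-\iota\ell=\tfrac12[F,Y+A]-2[F,Z]+4\av{z\zeta}.
\]
By (\ref{zz}),
\begin{equation}\label{Theta}
\Theta\ge2[A,A]+3[A,D]+4[A,Z]+4[D,Z]\ge0,
\end{equation}
which proves (\ref{d1}).

We next take $G=A$, for which $\frac12A''-3zA'=-j(5z^2-c-j)-z\zeta$. The
function $5z^2-c-j=\frac92A+6D+Z$ has mean $\iota_*-\iota$, where
$\iota_*=\frac54\ell+\frac32\nu$. Since $[A,Y]\ge0$, equation (\ref{GY}) yields
\begin{align*}
\iota(\iota_*-\iota)
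&\le[A,F+Z]-\big[\tfrac12A-Z,\tfrac92A+6D+Z\big]-\av{z\zeta}\\
&=\tfrac74[A,A]+3[A,D]+5[A,Z]+6[D,Z]+[Z,Z]-\av{z\zeta}\\
&\le\tfrac74[A,A]+3[A,D]+2[A,Z]+2[D,Z]\ \le\ \Theta ,
\end{align*}
where the last line uses (\ref{zz}) and (\ref{Theta}).

Let $\ell\ge0$. If $\iota\ge\iota_*$, then (\ref{d2}) follows from (\ref{d1}).
Otherwise $\iota\in[\frac34\ell+\frac12\nu,\iota_*]$ and
$\dot\ell\ge\iota(\ell+\iota_*-\iota)$. This bound is concave in $\iota$, and
its values at the two endpoints are
\[
\tfrac98\ell^2+\tfrac32\nu\ell+\tfrac12\nu^2
\qquad\text{and}\qquad\tfrac54\ell^2+\tfrac32\nu\ell .
\]
So (\ref{d2}) holds in this case too.

We record three consequences. By (\ref{d1}), $\ell\exp(-\int\iota)$ is
nondecreasing, so $\ell$ can change sign on $I_a$ only from negative to
positive. Next, $\nu=mk/g$ and $\ell\ge-2\nu$, so (\ref{rcs}), (\ref{ito}) and
(\ref{d2}) show that on $I_a$
\begin{equation}\label{mono}
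\chi^3/g\ \text{ is nonincreasing},\qquad
\chi^{3/2}\ell/g\ \text{ is nondecreasing where }\ell\ge0 .
\end{equation}
Finally, define
\[
p=\chi\ell/g,\qquad p_a^\pm=p(y_a\pm0).
\]
Since $\dot g=\E C'^2-2mk$, inequality (\ref{rcs}) controls the jumps of $p$.
Since $j=0$ on $I_{n+1}$, inequality (\ref{d0}) gives its sign there:
\begin{equation}\label{jump}
p_a^--p_a^+=2w_a\frac{\chi k}{g^2}(y_a)\le3w_a,\qquad p_n^+\le0 .
\end{equation}

\paragraph{Endpoint values against means.}
Let $J=[s_0,s_1]\subset I_a$ have length $|J|>0$, and let $\bar g$ be the mean
of $g$ on $J$. The conclusion of this section is the pair of inequalities
\begin{align}
\frac1{\bar g}-\frac1{g(s_0)}&\le\frac23R(J)\,\big(-p(s_0)\big)_+,\label{left}\\
\frac1{\bar g}-\frac1{g(s_1)}&\le\frac12R(J)\,\big(p(s_1)\big)_+.\label{right}
\end{align}

We begin with (\ref{left}). If $\ell(s_0)\ge0$, then $g$ is nondecreasing on $J$
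and there is nothing to prove. Otherwise (\ref{d1}) and the upper bound on $j$
give $\ell(s)\ge\ell(s_0)\sqrt{|J|/(s_1-s)}$. With $\theta=2|J||\ell(s_0)|$ and
$r=1-\sqrt{(s_1-s)/|J|}$, this integrates to $g(s)\ge g(s_0)e^{-\theta r}$.
Therefore
\[
f:=\frac{\bar g}{g(s_0)}\ge\phi(\theta):=\int_0^12(1-r)e^{-\theta r}dr
=\frac{2(\theta-1+e^{-\theta})}{\theta^2}.
\]
The function $\Lambda(\phi)=3(1-\phi)\phi^{-2/3}$ is decreasing, and we claim
that $\Lambda(\phi(\theta))\le\theta$. Both sides vanish at $0$, and
$d\phi/d\theta=-\phi+2(1-\phi)/\theta$. At any $\theta>0$ with
$\Lambda(\phi(\theta))\ge\theta$ we thus have
$-d\phi/d\theta\le\phi-\frac23\phi^{2/3}$. Using $\phi^{1/3}\le(2+\phi)/3$, we
find at such a point
\[
\frac d{d\theta}\Lambda(\phi(\theta))
\le(2+\phi)\,\frac{\phi^{1/3}-2/3}{\phi}\le\frac{2+\phi}3\le1,
\]
which proves the claim. It follows that $\Lambda(f)\le\theta$, that is,
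\[
\frac1f-1\le\frac23|\ell(s_0)|\,|J|\,f^{-1/3}.
\]
On the other hand, (\ref{mono}) and Jensen's inequality give
\[
\chi(s_0)R(J)\ge\int_J\big(g/g(s_0)\big)^{-1/3}ds\ge|J|\,f^{-1/3}.
\]
Combining the last two displays and dividing by $g(s_0)$ proves (\ref{left}).

We turn to (\ref{right}). If $\ell(s_1)\le0$, then $g$ is nonincreasing on $J$
and again there is nothing to prove. Otherwise let $\Gamma=\int_Jg$, take
$r=\Gamma^{-1}\int_s^{s_1}g\in[0,1]$ as the variable, and put
\[
\omega(r)=\frac{g(s_1)}{g(s)},\qquad b=\frac{m\Gamma}{\chi(s_1)},\qquad
\kappa=\frac{\Gamma\ell(s_1)}{g(s_1)} .
\]
Then $\chi(s)=\chi(s_1)(1+br)$. Moreover
\[
\frac{d\ln\omega}{dr}=\frac{\Gamma\ell}g\le\kappa(1+br)^{-3/2},
\]
by (\ref{mono}) where $\ell\ge0$ and trivially elsewhere. Let $\omega_*$ solve
the corresponding equality with $\omega_*(0)=1$. Multiplied by $g(s_1)$,
inequality (\ref{right}) becomes
\[
\int_0^1\omega N\,dr\le1,\qquad N(r)=1-\frac\kappa{2(1+br)} .
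\]
The ratio $\omega/\omega_*$ is positive, nonincreasing and starts at $1$. By the
second mean value theorem, $\int_0^1\omega N=\int_0^{r_0}\omega_*N$ for some
$r_0\in[0,1]$. Since $N$ is nondecreasing, this is at most
$\max(0,\int_0^1\omega_*N)$. An integration by parts gives
\[
\int_0^1\omega_*N\,dr-1=\kappa\int_0^1\omega_*\psi\,dr,\qquad
\psi(r)=\frac{1-r}{(1+br)^{3/2}}-\frac1{2(1+br)} .
\]
Here $\omega_*$ is positive and increasing, and $\psi$ changes sign once, from
positive to negative. It is therefore enough that $\int_0^1\psi\le0$. This
integral is zero for $b=0$. For $b>0$, with $\sigma=\sqrt{1+b}$, it equals
\[
\frac1b\Big(2\,\frac{\sigma-1}{\sigma+1}-\ln\sigma\Big)\le0 ,
\]
and (\ref{right}) is proved.

\section{All the steps together: Uniqueness and location of the shocks}

We can now extend (\ref{LG0}). The following inequality says that every particle
reaches a wall before it can collide with its neighbours.

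\begin{theorem}\label{th:LG}
Let $n\ge1$ and $0\le m_0<\dots<m_n=1$, and let $S_0$ be the zero-field action of
Section 3. For every $y\in\Ch$ and $v\ne0$,
\[
-\nabla^2S_0(y)[v,v]<
\Big(\max_{1\le a\le n}\frac{q_a(y)-q_{a-1}(y)}{y_a-y_{a-1}}\Big)\,\|v\|^2 .
\]
\end{theorem}

\begin{proof}
Let $\lambda=\max_a\gamma_a$ and $d_a=(1/\lambda-1/g_a)_+$ for $1\le a\le n$. If
$d_a>0$, then (\ref{right}) on $I_a$ gives $p_a^->0$. If also $a<n$, then
(\ref{left}) on $I_{a+1}$ gives $p_a^+<0$. In these respective cases set
\[
R_a^-=\frac{2d_a}{p_a^-},\qquad R_a^+=\frac{3d_a}{2|p_a^+|}.
\]
All other $R_a^\pm$, including $R_0^+$, are zero. We claim that
\begin{equation}\label{share}
R_{a-1}^++R_a^-\le R_a\qquad(1\le a\le n).
\end{equation}
If one term on the left vanishes, this follows from (\ref{left}) or
(\ref{right}) with $J=I_a$, because $\gamma_a\le\lambda$. Suppose that both are
positive and that (\ref{share}) fails. Cut $I_a$ into a left part $J_1$ and a
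right part $J_2$ with $R(J_1)<R_{a-1}^+$ and $R(J_2)<R_a^-$. By (\ref{left}),
the mean of $g$ on $J_1$ satisfies $1/\bar g<1/g_{a-1}+d_{a-1}=1/\lambda$. By
(\ref{right}), the mean on $J_2$ exceeds $\lambda$ as well. Then
$\gamma_a>\lambda$, a contradiction.

In (\ref{hess}) choose $e_a=\lambda d_av_a$, and suppose first that $e\ne0$. By
(\ref{share}) and Cauchy-Schwarz,
\[
\frac{(\Delta_ae)^2}{R_a}\le\frac{e_{a-1}^2}{R_{a-1}^+}+\frac{e_a^2}{R_a^-},
\]
where terms of the form $0/0$ are omitted. Summing and using (\ref{jump}), we get
\[
\sum_a\frac{(\Delta_ae)^2}{2R_a}
\le\sum_{a:\,d_a>0}\frac{e_a^2}{d_a}\Big(\frac{p_a^-}4-\frac{p_a^+}3\Big)
<\sum_{a:\,d_a>0}w_a\frac{e_a^2}{d_a}.
\]
If $d_a>0$, then $g_a(v_a-e_a)^2+e_a^2/d_a=\lambda v_a^2$. If $d_a=0$, then
$g_a(v_a-e_a)^2\le\lambda v_a^2$. So (\ref{hess}) gives the theorem.

If $e=0$, then $v$ is supported on the indices with $g_a\le\lambda$. We use
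(\ref{hess}) with $\delta v$ in place of $e$. Its right side is at most
$(1-\delta)^2\lambda\|v\|^2+O(\delta^2)$, which is less than $\lambda\|v\|^2$
for small $\delta>0$.
\end{proof}

On a wall, and in particular at the point $x=0$ of the SK model, equation
(\ref{sc}) may have several solutions, because those with fewer steps persist.
We call a solution \emph{admissible} if it satisfies the AT inequality
$tg_a\le1$ for every $a$ with $\Delta_ay=0$. For $x\in\Cb$, by (\ref{sc}), this
is equivalent to
\begin{equation}\label{adm}
t\gamma_a(y)\le1\qquad(a=1,\dots,n).
\end{equation}
Every solution in $\Ch$ is admissible.

For the gradient bound and for the iteration in the next theorem we use one more
known result: \emph{$S_0$ is concave on $\Cb$}
\cite[Propositions 2.2 and 2.4]{CIM}, \cite{Ho}. In the notation of \cite{CIM},
$S_0(y)=2\ln2-2\psi_\circ(y/2)$. The case $m_0>0$ is a restriction to a wall of
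the case $m_0=0$.

\begin{theorem}\label{th:main}
Fix $n$ and the weights as in Theorem \ref{th:LG}, and let $t>0$ and $x\in\Cb$.
\begin{enumerate}
\item[(i)] Equation (\ref{sc}) has at most one solution for each choice of the
set of vanishing gaps $\{a:\Delta_ay=0\}$. Exactly one solution $\hat y(t,x)$ is
admissible. It is the only local minimizer of $\cF_{t,x}$ on $\Cb$, and hence
the global one.
\item[(ii)] The velocity $u(t,x)=-q(\hat y(t,x))$, with $u(0,\cdot)=-q$, is
continuous on $[0,\infty)\times\Cb$. On $[0,\infty)\times\Ch$ it is a smooth
solution of
\[
\partial_tu+(u\cdot\nabla)u=0,
\]
and the eigenvalues of $-D_xu$ lie in $[0,1/\min_a\Delta_ax)$.
\item[(iii)] For every $y^0\in\Ch$ the iteration $y^{i+1}=x+tq(y^i)$ converges
to $\hat y(t,x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Inside the chamber.} At a solution $y\in\Ch$ with $x\in\Cb$, the matrix
$I-tDq(y)$ is invertible, by (\ref{grad}), (\ref{adm}) and Theorem \ref{th:LG}.
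Every solution obeys $\Delta_ay\ge\Delta_ax$ and $y_n\le x_n+t$. For $x\in\Ch$
the solutions therefore lie in a compact subset of $\Ch$, locally uniformly in
$(t,x)$. By the implicit function theorem their number is finite and locally
constant on $[0,\infty)\times\Ch$. It equals one at $t=0$, hence everywhere, and
the solution $\hat y$ is smooth.

Differentiating $u(t,y-tq(y))=-q(y)$ in $t$ gives the Burgers equation, and
differentiating it in $y$ gives $-D_xu=Dq\,(I-tDq)^{-1}$. The matrix $Dq$ is
self-adjoint for the weighted scalar product. By concavity and Theorem
\ref{th:LG}, its spectrum lies in $[0,\max_a\gamma_a)$. The bound in (ii)
follows from
$\gamma_a/(1-t\gamma_a)=\Delta_aq/\Delta_ax\le1/\Delta_ax$.

\emph{Counting solutions.} Let $x\in\Cb$. Two solutions in $\Ch$ would persist,
by the inverse function theorem, for nearby points $x'\in\Ch$, which is
impossible. Suppose next that a solution $y\ne0$ has some vanishing gaps. The
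same gaps of $x$ then vanish. Merge the coinciding coordinates, adding their
weights, and absorb into $m_0$ the weights of those equal to zero. This leaves
$m(\cdot)$ unchanged and produces a solution in the open chamber of a smaller
system. So there is at most one solution for each set of vanishing gaps, and at
most $2^n$ in all.

\emph{Extension to the walls.} Consider the cluster points of $\hat y(t',x')$ as
$(t',x')\to(t,x)$ with $x'\in\Ch$. They form a decreasing intersection of
nonempty compact connected sets, hence a nonempty connected set. They are
solutions of (\ref{sc}), of which there are finitely many, so there is exactly
one cluster point. This also holds at $t=0$. Thus $\hat y$ extends continuously
to $[0,\infty)\times\Cb$, and the extension satisfies (\ref{adm}).

Conversely, let $y$ be admissible. Choose $t_i<t$ tending to $t$, and then
$y^i\in\Ch$ tending to $y$ with $t_i\gamma_a(y^i)<1$ for all $a$. The points
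$x^i=y^i-t_iq(y^i)$ lie in $\Ch$ and tend to $x$. Hence
$y=\lim\hat y(t_i,x^i)=\hat y(t,x)$.

\emph{Local minimizers.} For $y\in\Cb$ the point $y^+=x+tq(y)$ lies in $\Cb$. By
(\ref{grad}), the derivative of $\cF_{t,x}$ at $y$ in the direction $y^+-y$ is
$-\|y^+-y\|^2/t$. So every local minimizer $y$ is a solution. As solutions are
finitely many, $y$ is the only minimizer in some compact neighbourhood relative
to $\Cb$. Let $x'\to x$ within $\Ch$. The minimizers of $\cF_{t,x'}$ in this
neighbourhood tend to $y$. They are eventually local minimizers, hence equal to
$\hat y(t,x')$, and so $y=\hat y(t,x)$. This completes (i) and (ii).

\emph{Iteration.} Bounding the concave function $S_0$ by its tangent plane at
$y$ gives
\[
\cF_{t,x}(y^+)\le\cF_{t,x}(y)-\frac{\|y^+-y\|^2}{2t}.
\]
The sequence $y^i$ is bounded, so its increments tend to zero and its cluster
points are solutions. Since these are finitely many, it converges to a solution
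$y$. We have $\Delta_ay^{i+1}\ge t\gamma_a(y^i)\Delta_ay^i>0$ for all $i$. If
$t\gamma_a(y)>1$, this gap would grow geometrically. Hence $y$ is admissible.
\end{proof}

At $m_0=0$, $x=0$ and $t=\beta^2$, the theorem is a statement about the usual
$K$-RSB equations of the zero-field SK model. For given weights they have at
most one solution with $0<\bar q_1<\dots<\bar q_{K+1}$. If it exists, it gives
the best Guerra bound with those weights.

It remains to examine the walls. A point $(t,x)$ on the wall $\Delta_ax=0$ is a
\emph{shock point} if $\Delta_au(t,x)\ne0$. The characteristic then hits the
wall with nonzero normal velocity, and the mirror extension of $u$ has a jump.
By (\ref{sc}) this is equivalent to $\Delta_a\hat y>0$, a spontaneous breaking
of the spin flip symmetry if $a=1$ and of a replica symmetry if $a\ge2$.

\begin{corollary}\label{cor:walls}
In the setting of Theorem \ref{th:main}, there are no shock points for $t\le1$,
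and the origin is a shock point of some wall for every $t>1$. If $x$ lies on the
wall $\Delta_ax=0$ and on no other, then (\ref{sc}) has exactly one solution
$y^\flat$ with $\Delta_ay^\flat=0$, and $(t,x)$ is a shock point if and only if
$tg_a>1$ at $y^\flat$.
\end{corollary}

\begin{proof}
Since $C\le1-B^2$, we have $g(s)<1$ for $s>0$. For $t\le1$, equation (\ref{sc})
then shows that $\Delta_ay>0$ implies $\Delta_ax>0$. For $t>1$ the solution
$y=0$ at $x=0$ is not admissible, because it has $g(0)=1$. Hence
$\hat y(t,0)\ne0$.

If $x$ lies on a single wall, merging coordinates places it in the open chamber
of a system of dimension $n-1$. That system has a unique solution, which gives
$y^\flat$ (for $n=1$, $y^\flat=0$). There is no shock exactly when
$\hat y=y^\flat$, that is, when $y^\flat$ is admissible.
\end{proof}

For the two-dimensional equation of \cite{BDT}, for example, the shock on the
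diagonal $x_1=x_2=\xi>0$ occupies the region
\[
t\,\E\cosh^{-4}W_y>1,\qquad\text{where}\quad y=\xi+t\,\E\tanh^2W_y ,
\]
whatever the weight $m_1\in(0,1)$. Its edge is the AT line in a centered
Gaussian field of variance $\xi$, which is known to be the true phase boundary
\cite{Ton,Chen}.

\section{Conclusions and open problems}

The correspondence between shocks and transitions proposed in \cite{BDT} extends
to every finite level of RSB. At fixed weights and without deterministic field,
the flow is smooth inside the chamber at all times, and every shock is a
symmetry breaking on a wall. The bound on the eigenvalues of the velocity
gradient depends only on the smallest gap of $x$. It is uniform in the
temperature, the weights and the number of steps.

These results concern the $K$-RSB approximation (\ref{HL}), which in general
only bounds the true free energy. They reduce the search for the best $K$-step
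approximation to an optimization over the weights, but they do not show that the
optimal weights are unique. They also leave open the case of a deterministic
field, where the density $\rho$ is no longer even and the covariance argument of
Section 4 does not apply as it stands.

\end{document}
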